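\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Bit Complexity in Federated Natural Policy Gradient\\ via Sketched Updates and Rotating Committees}
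\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated reinforcement learning, $N$ agents train one policy with $d$ parameters while keeping their trajectories local. FedNPG-ADMM reaches $\E\|\nabla J\|^2\le\epsilon$ with $\cO(\frac{1}{N\epsilon^2})$ trajectories and $\cO(\frac d\epsilon)$ uploaded real numbers per agent. Later methods need only $\cO(\frac1{N\epsilon^{3/2}})$ trajectories but upload as much. We present FedNPG-Sketch, which attains the latter sample complexity for $N=\cO(1/\epsilon)$ while each agent uploads $\cO(\frac{d_*}{N\epsilon}+\frac{d_*}{\sqrt\epsilon})$ \emph{bits} in expectation. Here $d_*\le d$ is an effective rank of the Hessian of the log-policy, and it is a constant for log-linear policies. The result needs no assumption beyond those of FedNPG-ADMM, and it does not need a non-degenerate Fisher matrix. We also prove lower bounds on explicit Markov decision processes. In high dimension, with $n$ trajectories per agent, finding a stationary policy that is not much worse than the initial one takes $\Omega(\frac{d_*}{\epsilon}(1+\frac1{n\epsilon}))$ uploaded bits in total. FedNPG-Sketch matches this up to an absolute constant, including the dependence on the discount factor.
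\end{abstract}

\section{Introduction}

Natural policy gradient (NPG) \cite{kakade} and its trust-region variant \cite{trpo} measure a parameter update by the change it causes in the policy. Like other policy gradient methods, they consume many trajectories. Federated reinforcement learning (FedRL) spreads the sampling over $N$ agents, and pays for this in communication with a server.

Lan et al.\ \cite{lan} showed that federated NPG does not have to transmit $d\times d$ matrices. Their FedNPG-ADMM sends $\cO(d)$ real numbers per iteration. Their main theorem gives an $\epsilon$-stationary point after $\cO(1/\epsilon)$ iterations and $\cO(1/(N\epsilon^2))$ trajectories per agent, and they leave open what partial participation could save. Wang et al.\ \cite{wang} lowered the sample complexity to $\cO(1/(N\epsilon^{3/2}))$, even for heterogeneous environments, with the same $\cO(d/\epsilon)$ communication. AirSNPG \cite{air} shortens the uplink by solving the NPG problem in a shared random subspace. Its guarantee holds up to approximation and sketch errors.

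More is known in supervised learning. DASHA \cite{dasha} combines $\cO(1/(N\epsilon^{3/2}))$ samples with an uplink of $\cO(d/(\sqrt N\epsilon))$ numbers per agent. CORE \cite{core} transmits projections on shared Gaussian vectors, so that the trace of the Hessian replaces $d$; its nonconvex analysis assumes a Lipschitz Hessian. Related bounds hold for zeroth-order methods under low effective rank \cite{decomfl} or a trace-norm condition \cite{tracenorm}. In policy optimization, however, a noisy update also changes the distribution of the next samples, and these analyses do not cover that effect. They also do not say how the number of bits depends on the amount of data that each agent can collect. We therefore ask:

{\em\textbf{How many bits does federated policy optimization need when every agent has a limited number of trajectories?}}

We determine this number in high dimension. Our contributions are the following.
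\begin{enumerate}[leftmargin=*]
\item We propose FedNPG-Sketch, in which a rotating committee of agents ascends a Fisher-penalized objective by exchanging quantized projections.
\item We prove the stationarity guarantee of \cite{lan} with $\cO(1/\epsilon)$ rounds, $\cO(1/(N\epsilon^{3/2}))$ trajectories per agent, and $\cO(d_*/(N\epsilon)+d_*/\sqrt\epsilon)$ uploaded bits per agent. The upload thus enjoys a linear speedup up to $N\approx\epsilon^{-1/2}$. We assume no bound on importance weights or third derivatives.
\item Under the full assumptions of \cite{lan}, we show that one quantized scalar per message can replace the $d$-dimensional ADMM messages.
\item We prove matching lower bounds for arbitrary interactive protocols. The first term is necessary for stationarity alone. The second is necessary if the output must also nearly retain the value of the initial policy, as ours does.
\end{enumerate}

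\section{Background}

\paragraph{Markov Decision Process:}
All agents interact with copies of one MDP $\langle\mathcal S,\mathcal A,\mathcal P,r,\gamma\rangle$ with finite action space and initial distribution $\rho$. For a policy $\pi_\theta$ with $\theta\in\R^d$, the objective is $J(\theta)=\E[\sum_{t\ge0}\gamma^tr(s_t,a_t)]$. We write $\Gamma=1/(1-\gamma)$.

A trajectory $\tau=(s_0,a_0,\dots,s_{T-1},a_{T-1})$ has an independent random length with $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$. Thus $\E T=\Gamma$ and $\E T^2\le2\Gamma^2$. Put $r(\tau)=r(s_{T-1},a_{T-1})$ and $p_\theta(\tau)=\prod_{t<T}\pi_\theta(a_t|s_t)$, so that $J(\theta)=\Gamma\,\E[r(\tau)]$. We use the estimators
\begin{equation}\label{eq:estimators}
\bg(\theta)=\Gamma r(\tau)\nabla\log p_\theta(\tau),\qquad
\bD(\theta',\theta)=2\Gamma r(\tau)\frac{\nabla p_{\theta'}(\tau)-\nabla p_\theta(\tau)}{p_{\theta'}(\tau)+p_\theta(\tau)}.
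\end{equation}
For $\bg$ the trajectory is generated by $\pi_\theta$. For $\bD$ a fair coin selects $\pi_\theta$ or $\pi_{\theta'}$ for the whole trajectory. The means are $\nabla J(\theta)$ and $\nabla J(\theta')-\nabla J(\theta)$. The second estimator is the defensive importance sampling of Paczolay et al.\ \cite{def}.

\paragraph{Natural Policy Gradient (NPG):}
The Fisher matrix is $F(\theta)=\E[\psi_\theta\psi_\theta^\top]$, where $\psi_\theta=\nabla\log\pi_\theta(a|s)$ and $(s,a)$ follows the discounted visitation measure. Given an estimate $\bH$ of $F(\theta^k)$ and a penalty $\beta\ge0$, we work with
\begin{equation}\label{eq:phi}
\Phi_k(x)=J(x)-\frac\beta2(x-\theta^k)^\top\bH(x-\theta^k).
\end{equation}
If $\beta\bH$ is invertible, a maximizer satisfies $x=\theta^k+\beta^{-1}\bH^{-1}\nabla J(x)$. This is the NPG step in implicit form.

\paragraph{Federated Protocols:}
The agents and the server know the policy class and share random seeds that are independent of the MDP. The server draws no trajectories and produces the output $\hat\theta$. Messages are bit strings. The uplink bits can be ordered so that the seeds and the earlier bits determine who sends the next bit and when the protocol stops; in particular, silence carries no information. Local computation is exact.

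\paragraph{Bottleneck of Federated NPG:}
There are two costs. Every message of FedNPG-ADMM has $d$ entries, and all $N$ agents send one in every iteration. The next section reduces both.

\section{FedNPG via Sketching}

Each iteration of Algorithm~\ref{alg} spends $\ell$ communication rounds on \eqref{eq:phi}. A block of $Q$ iterations is a \emph{shift}, and each shift is served by a committee of $P$ agents. The choice $P=N$ is full participation.

Scalars are sent by subtractive dithering \cite{dither}. With a fresh shared $U\sim\mathrm{Unif}[0,1)$, let
\[
\cQ_q(t)=q\big(\lfloor t/q+U\rfloor-U+\tfrac12\big).
\]
The error $\cQ_q(t)-t$ is uniform on $[-q/2,q/2]$ for every $t$. Only the integer $\lfloor t/q+U\rfloor$ is transmitted, and its absolute value has mean $|t|/q$. With the Elias gamma code \cite{elias} on the list $0,1,-1,2,\dots$, its expected length is at most
\begin{equation}\label{eq:length}
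1+2\log_2(1+2|t|/q).
\end{equation}

\begin{algorithm}[ht]
\caption{FedNPG-Sketch}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial $x=\theta^1$; penalty $\beta$; step size $\eta$; resolution $q$; integers $K,Q,\ell,P,b,B_0,B_1$.
\FOR{$k=1,\dots,K$}
\STATE If $Q$ divides $k-1$, the next $P$ agents in cyclic order become the committee.
\FOR{$\ell$ rounds}
\STATE Draw fresh shared $\bu_1,\dots,\bu_b\sim\cN(0,\bI)$.
\STATE $\rhd$ Agent update, for each committee member $i$ in parallel
\STATE In the first round of a shift, $\bv_i\leftarrow$ mean of $B_0$ fresh copies of $\bg(x)$.\label{l:big}
\STATE In any other round, $\bv_i\leftarrow\bv_i+{}$mean of $B_1$ fresh copies of $\bD(x,x^-)$.\label{l:small}
\STATE In the first round of an iteration, form $\bH_i$.\label{l:fisher}
\STATE $\by_i\leftarrow\bv_i-\beta\bH_i(x-\theta^k)$
\STATE Transmit $z_{ij}=\cQ_{q\sqrt P}(\langle\bu_j,\by_i\rangle)$ for $j=1,\dots,b$.\label{l:up}
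\STATE $\rhd$ Server update
\STATE Broadcast $z_j=\cQ_q(\frac1P\sum_iz_{ij})$ for $j=1,\dots,b$.
\STATE All parties set $x^-\leftarrow x$ and $x\leftarrow x+\frac\eta b\sum_jz_j\bu_j$.\label{l:step}
\ENDFOR
\STATE $\theta^{k+1}\leftarrow x$
\ENDFOR
\ENSURE $\hat\theta$ drawn uniformly from $\theta^1,\dots,\theta^K$.
\end{algorithmic}
\end{algorithm}

Lines \ref{l:big} and \ref{l:small} are the recursive estimator of \cite{sarah,spider}. The vectors $\bv_i$ are never transmitted, so compression errors do not accumulate in them. They are discarded at the end of a shift, so nothing has to be handed to the next committee.

In line \ref{l:fisher}, agent $i$ averages $\psi_{\theta^k}\psi_{\theta^k}^\top$ over state-action pairs that it has already collected. The matrix $\bH$ in \eqref{eq:phi} is the committee average. The analysis uses only $\bH_i\succcurlyeq0$ and $\tr\bH_i\le G^2$, where $G$ bounds the score.

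Lines \ref{l:up} to \ref{l:step} are a quantized form of the Gaussian reconstruction in \cite{core}. The uplink grid is $\sqrt P$ times coarser than the downlink grid. This matches the sampling noise of a single agent and avoids a factor $\log P$ in the message length.

\textbf{Remark}: A step can be about $\sqrt{d/b}$ times longer than the uncompressed step. The analysis shows that the excess length has little effect on both the return and the variance of $\bD$.

\section{Convergence Analysis}

The following are the two assumptions of \cite{lan}. Our main theorem uses only the first.

\begin{assumption}\label{as:policy}
For all $s,a,\theta,\theta'$:
\begin{enumerate}[leftmargin=*]
\item $\|\nabla\log\pi_\theta(a|s)\|\le G$;
\item $\|\nabla\log\pi_\theta(a|s)-\nabla\log\pi_{\theta'}(a|s)\|\le M\|\theta-\theta'\|$;
\item $r(s,a)\in[0,R]$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:fisher}
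There is $\mu_F>0$ such that $F(\theta)\succcurlyeq\mu_F\bI$ for all $\theta$.
\end{assumption}

Let $M_*\in[M,dM]$ bound the nuclear norm $\|\nabla^2\log\pi_\theta(a|s)\|_*$ for all $s,a$ and almost all $\theta$, and put $d_*=M_*/M$. This is not a further assumption, because $M_*=dM$ is always valid. If the policy at each state depends on $\theta$ through at most $j$ linear features, we can take $d_*\le j$. For log-linear policies, $-\nabla^2\log\pi_\theta$ is the covariance of the score, so $M=M_*=G^2$ is valid in every dimension. Define
\begin{gather*}
\sigma^2=R^2G^2\Gamma^3,\qquad L=R\Gamma(2\Gamma G^2+\sqrt\Gamma M),\qquad L_*=R\Gamma(2\Gamma G^2+\sqrt\Gamma M_*),\\
\cB=\frac{R\Gamma L_*}{\epsilon}=\frac{R^2}{\epsilon}\left(\frac{2G^2}{(1-\gamma)^3}+\frac{M_*}{(1-\gamma)^{5/2}}\right).
\end{gather*}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:policy} hold. Fix $0<\epsilon\le\sigma^2$, $\alpha\in(0,1]$, $\beta\ge0$ and an integer $\ell\ge1$. With $\Lambda=L+\beta G^2$, choose
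\[
\eta=\frac1{10\Lambda},\quad b=\Big\lceil\frac{L_*}\Lambda\Big\rceil,\quad q^2=\frac{\alpha\epsilon}{4\ell},\quad
Q=\Big\lceil\frac\sigma{\sqrt\epsilon}\Big\rceil,\quad N_0=\Big\lceil\frac{40\Lambda R\Gamma}{Q\epsilon}\Big\rceil,\quad K=N_0Q.
\]
Take any integer $P$ with $N/N_0\le P\le N$. Let $B_0=\lceil\sigma^2/(Pq^2)\rceil$ and $B_1=\lceil C_0\ell Q/P\rceil$, where $C_0$ is the absolute constant of Lemma~\ref{lem:diff}. Then $K\le41\Lambda R\Gamma/\epsilon$, and
\begin{align}
\E\|\nabla J(\hat\theta)\|^2&=\frac1K\sum_{k=1}^K\E\|\nabla J(\theta^k)\|^2\le\epsilon,\label{eq:stat}\\
\E J(\hat\theta)&\ge J(\theta^1)-\alpha R\Gamma.\label{eq:value}
\end{align}
Every agent draws at most $\cO(\ell K(\ell Q+P)/N)$ trajectories. In expectation, the broadcasts contain $\cO(\ell Kb\log(2\ell))$ bits in total, and the uplink messages contain $\cO(P\ell Kb\log(2\ell))$ bits in total. The hidden constants depend only on $\alpha$.
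\end{theorem}

\paragraph{Proof sketch.}
Dithering makes each step the sum of a short shift and a conditionally Gaussian vector. By the heat equation, the Gaussian part costs only a nuclear norm of the Hessian, and a martingale argument bounds that norm by $L_*$. The main step is to bound the variance of $\bD$ across such a long move. The states visited by the new policy depend on the Gaussian vector, so we cannot average over it directly. We decompose $\bD$ into martingale increments and move each term that compares the two policies to the law of the old policy. Appendix~\ref{ap:upper} contains the details.

\begin{corollary}\label{cor}
Fix $\alpha$ in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\beta G^2\le L$, $\ell=\cO(1)$, $N\le K$ and $P=\lceil N/N_0\rceil$. A budget of
\[
n=\Theta\Big(\frac{KQ}N\Big)=\Theta\Big(\frac{R^3(G^3\Gamma^{9/2}+GM\Gamma^4)}{N\epsilon^{3/2}}\Big)
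\]
trajectories per agent suffices. The expected downlink is $\cO(\cB)$ bits, and the expected total uplink is
\begin{equation}\label{eq:tradeoff}
\cO\Big(\cB\Big(1+\frac{\sigma^2}{n\epsilon}\Big)\Big)=N\cdot\cO\Big(\frac\cB N+\frac{L_*}{L}\frac{\sigma}{\sqrt\epsilon}\Big)\quad\text{bits}.
\end{equation}
\item Let Assumption~\ref{as:fisher} also hold, and take $\beta=2L/\mu_F$. Then $K=\cO(G^2LR\Gamma/(\mu_F\epsilon))$ and $b=1$. Every message is a single integer, of $\cO(\log(2\ell))$ bits on average.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $P\le Q$, $Kb=\cO(\cB)$, and $P\le1+NQ/K$. Moreover $NQ/K=\Theta(Q^2/n)$ and $\cB/K=\Theta(L_*/L)$. In (b), taking traces gives $d\mu_F\le G^2$. Hence $\Lambda\ge2dL\ge L_*$.
\end{proof}

In case (b) the inner rounds solve the NPG subproblem at a linear rate. If $\bH\succcurlyeq\mu_F\bI$, then $\Phi_k$ is $\beta\mu_F/2$-strongly concave. Inequality \eqref{eq:onestep} below then contracts its expected optimality gap by the factor $1-\mu_F/(30G^2)$ per round, up to the sampling and quantization errors. This is the order of contraction used in \cite{lan} for an ADMM step with $d$-dimensional messages. As in randomized coordinate descent \cite{ll}, the rate is the smallest eigenvalue divided by the trace.

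\begin{table}[ht]
\centering
\caption{Cost per agent, with $G,M,R,\gamma$ treated as constants (and $\mu_F$ in the first row). All methods use $\cO(1/\epsilon)$ rounds. The last row is for $N=\cO(1/\epsilon)$.}\label{tab}
\small
\begin{tabular}{lccc}
\toprule
&Trajectories&Uplink&Downlink\\
\midrule
FedNPG-ADMM \cite{lan}&$\frac1{N\epsilon^2}$&$\frac d\epsilon$ reals&$\frac d\epsilon$ reals\\[3pt]
FedSVRPG-M \cite{wang}&$\frac1{N\epsilon^{3/2}}+\frac1\epsilon$&$\frac d\epsilon$ reals&$\frac d\epsilon$ reals\\[3pt]
FedNPG-Sketch, $P=N$&$\frac1{N\epsilon^{3/2}}+\frac1\epsilon$&$\frac{d_*}\epsilon$ bits&$\frac{d_*}\epsilon$ bits\\[3pt]
FedNPG-Sketch, $P=\lceil N/N_0\rceil$&$\frac1{N\epsilon^{3/2}}$&$\frac{d_*}{N\epsilon}+\frac{d_*}{\sqrt\epsilon}$ bits&$\frac{d_*}\epsilon$ bits\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the bounds. Starting the cyclic order at a random agent gives all agents the same expected upload. Even when $d_*=d$, the last row improves on $d/\epsilon$ by a factor of order $\min\{N,\epsilon^{-1/2}\}$. For $1\ll N\ll1/\epsilon$ it is also below the $d/(\sqrt N\epsilon)$ of \cite{dasha}, which however allows heterogeneous data. As for the horizon, our $K$ is $\cO(\Gamma^3/\epsilon)$. The iteration count in \cite{lan} is abbreviated there as $\cO(\Gamma^2/\epsilon)$, but its explicit formula is proportional to the initial gap times a smoothness constant of order $\Gamma^3$.

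\section{Lower Bounds}

We now show that \eqref{eq:tradeoff} cannot be improved in high dimension. The protocol may use any number of agents and rounds, an unlimited downlink, and arbitrary sampling policies.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\alpha>0$ with the following property. Let $\gamma\ge1/2$, $G^2\le M\le M_*$ and $0<\epsilon\le cR^2G^2\Gamma^{5/2}$. For each statement below there are a policy class on $\R^d$ and a family of MDPs that satisfy Assumptions~\ref{as:policy} and~\ref{as:fisher}, with nuclear bound $M_*$ and $\mu_F=G^2/(32d)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose a protocol achieves $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$ on the whole family. Then on some member its expected total uplink is at least $c\min\{d,\cB\}-1$ bits.
\item Let $d\ge\cB$ and $\theta^1=0$. Suppose each agent draws at most $n$ trajectories, and the protocol achieves $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$ and \eqref{eq:value} on the whole family. Then on some member its expected total uplink is at least $c\,\cB\sigma^2/(n\epsilon)$ bits.
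\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
The environment sums about $\Gamma$ binary actions, which amplifies changes of the policy by $\sqrt\Gamma$. For (a), hidden phases make any fixed parameter stationary with exponentially small probability. For (b), condition \eqref{eq:value} confines the output to a ball, inside which every stationary point is nearly parallel to the mean of a Gaussian initial state. The protocol must therefore solve distributed mean estimation \cite{bgmnw,bho} in $\Theta(\cB)$ dimensions. Appendix~\ref{ap:lower} contains the details.

\section{Conclusion \& Discussion}

For $d\ge\cB$ and the sample budgets of Corollary~\ref{cor}(a), guarantees \eqref{eq:stat} and \eqref{eq:value} cost $\Theta(\cB(1+\sigma^2/(n\epsilon)))$ uploaded bits in the parameter range of Theorem~\ref{thm:lower}. Adding agents reduces both the samples and the upload of each agent linearly until $N\approx N_0$. At that point one agent no longer has the $\sigma^2/\epsilon$ trajectories needed to estimate a gradient alone. Further agents still reduce the samples per agent, but not the upload.

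\textbf{Limitations:} (1) The bounds need not match when $d<\cB$, and we do not claim that the sample or round complexity is optimal. (2) We do not know whether Theorem~\ref{thm:lower}(b) holds without \eqref{eq:value}. (3) Only $P$ agents sample at a time. Full parallelism requires $P=N$, with $\cO(\cB)$ bits per agent. (4) We use shared randomness and a common environment. (5) The theorem accommodates Fisher preconditioning, but its bounds are best at $\beta=0$. We report no experiments.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{ap:upper}

Hessians are weak derivatives, and statements about them hold almost everywhere. The symbol $\lesssim$ hides an absolute constant. Throughout, $\Pi$ is an orthogonal projection, $Z\sim\cN(0,\Pi)$ and $\varsigma\ge0$. We use the Gaussian Poincar\'e inequality $\operatorname{Var}f(Z)\le\E\|\nabla f(Z)\|^2$.

The first lemma is a standard kind of Gaussian smoothing estimate; compare the trace conditions in \cite{core,tracenorm}.

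\begin{lemma}\label{lem:heat}
Let $f$ have a Lipschitz derivative.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $f$ is vector-valued and $\|(\tr(\Pi\nabla^2f_j))_j\|\le a_*$, then $\|\E f(x+\varsigma Z)-f(x)\|\le a_*\varsigma^2/2$.
\item If $f$ is scalar, $\|\nabla^2f\|_\op\le a$ and $\|\nabla^2f\|_*\le a_*$, then (i) applies, and $\E\|\nabla f(x+\varsigma Z)-\nabla f(x)\|^2\le5aa_*\varsigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Mollification preserves the hypotheses, so we may assume that $f$ is smooth. Part (i) follows by integrating $\frac{d}{dt}\E f_j(x+\sqrt tZ)=\frac12\E\tr(\Pi\nabla^2f_j(x+\sqrt tZ))$ over $[0,\varsigma^2]$.

For (ii), we have $\|\nabla^2f\|_F^2\le aa_*$. By Poincar\'e, the total variance of $\nabla f(x+\varsigma Z)$ is at most $aa_*\varsigma^2$. The bias is $\nabla e(x)$, where $e(x)=\E f(x+\varsigma Z)-f(x)$. The function $e$ is $2a$-smooth, and $|e|\le a_*\varsigma^2/2$ by (i). A gradient step with step size $1/(2a)$ increases $e$ by at least $\|\nabla e(x)\|^2/(4a)$. Hence $\|\nabla e(x)\|^2\le4aa_*\varsigma^2$.
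\end{proof}

An operator-norm bound of order $\Gamma^2$ appears in \cite{yuan}. We also need the nuclear norm, with the smaller power of $\Gamma$ in front of $M_*$.

\begin{lemma}\label{lem:smooth}
We have $\E\|\bg(\theta)\|^2\le\sigma^2$, $\|\nabla^2J\|_\op\le L$ and $\|\nabla^2J\|_*\le L_*$.
\end{lemma}

\begin{proof}
The vector $S=\nabla\log p_\theta(\tau)$ is a sum of $T$ martingale differences of norm at most $G$. Thus $\E\|S\|^2\le\Gamma G^2$, which gives the first claim.

Let $F_s=\sum_a\pi_\theta(a|s)\psi_\theta\psi_\theta^\top$ and $Y_t=\nabla^2\log\pi_\theta(a_t|s_t)+F_{s_t}$. Since $\sum_a\nabla^2\pi_\theta(a|s)=0$, the $Y_t$ are martingale differences. We have
\[
\nabla^2J=\Gamma\,\E\Big[r(\tau)\Big(SS^\top-\sum_{t<T}F_{s_t}+\sum_{t<T}Y_t\Big)\Big].
\]
For fixed $T$ this follows from Fubini's theorem, since the action space is finite and the derivatives are bounded. The bounds grow polynomially in $T$, so we may sum over $T$.

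The matrices $\E[r(\tau)SS^\top]$ and $\E[r(\tau)\sum_tF_{s_t}]$ are positive semidefinite with trace at most $R\Gamma G^2$. If $\|O\|_\op\le1$, then $\langle O,Y_t\rangle$ has conditional variance at most $M_*^2$. Hence $|\E[r(\tau)\sum_t\langle O,Y_t\rangle]|\le R\sqrt\Gamma M_*$. If $\|O\|_*\le1$, the same holds with $M$. Duality of the two norms finishes the proof.
\end{proof}

\begin{lemma}\label{lem:diff}
There is an absolute constant $C_0$ such that, for fixed $\theta,\bmm\in\R^d$ and $\theta'=\theta+\bmm+\varsigma Z$,
\[
\E\|\bD(\theta',\theta)\|^2\le C_0\big(L^2\|\bmm\|^2+LL_*\varsigma^2\big).
\]
The expectation is over both $Z$ and the trajectory.
\end{lemma}

\begin{proof}
Primes denote quantities at $\theta'$.

\emph{Step 1: a fixed state.} Fix $s$, and put $\chi(s)=\sum_a(\pi'-\pi)^2/(\pi'+\pi)$ and $\phi(\theta)=(\sqrt{\pi_\theta(a|s)})_a$. Then $\chi(s)\le2\|\phi(\theta')-\phi(\theta)\|^2$. The Jacobian of $\phi$ has Frobenius norm at most $G/2$, and
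\[
\nabla^2\sqrt\pi=\sqrt\pi\,\big(\tfrac14\psi\psi^\top+\tfrac12\nabla^2\log\pi\big).
\]
Lemma~\ref{lem:heat}(i) gives $\|\E\phi(\theta+\varsigma Z)-\phi(\theta)\|\le(G^2+M_*)\varsigma^2/4$. Let $Y=\phi(\theta+\varsigma Z)-\E\phi(\theta+\varsigma Z)$. Poincar\'e gives $\E\|Y\|^2\le G^2\varsigma^2/4$ and $\operatorname{Var}\|Y\|^2\le G^2\varsigma^2\E\|Y\|^2$, so $\E\|Y\|^4\le G^4\varsigma^4$. The shift $\bmm$ changes $\phi$ by at most $G\|\bmm\|/2$. Therefore
\begin{equation}\label{eq:chi}
\bar\chi:=\sup_s\big(\E_Z\chi(s)^2\big)^{1/2}\lesssim G^2\|\bmm\|^2+G^2\varsigma^2+(G^2+M_*)^2\varsigma^4.
\end{equation}
For fixed $(s,a)$, Lemma~\ref{lem:heat}(ii) gives
\begin{equation}\label{eq:score}
\E_Z\|\psi'-\psi\|^2\le2M^2\|\bmm\|^2+10MM_*\varsigma^2.
\end{equation}

\emph{Step 2: a martingale.} Fix $T$. Let $\bar\E$, $\E_0$ and $\E_1$ denote expectation over $Z$ and a trajectory from the mixture, from $\pi_\theta$ and from $\pi_{\theta'}$, respectively. Under $\E_0$ the trajectory is independent of $Z$, so \eqref{eq:chi} and \eqref{eq:score} apply along it.

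Let $p_t=\prod_{j<t}\pi(a_j|s_j)$ and $S_t=\nabla\log p_t$, and define
\[
\lambda_t=\frac{p_t'}{p_t+p_t'},\qquad X_t=\lambda_tS_t'-(1-\lambda_t)S_t.
\]
Then $X_0=0$ and $\bD=2\Gamma r(\tau)X_T$. For any nonnegative function $V$ of $Z$ and the history up to $s_t$,
\begin{equation}\label{eq:change}
\bar\E[\lambda_tV]=\tfrac12\E_1V,\qquad\bar\E[(1-\lambda_t)V]=\tfrac12\E_0V.
\end{equation}
Given $Z$ and this history, the mixture draws $a_t$ from $\bar\pi=\lambda_t\pi'+(1-\lambda_t)\pi$, and $\lambda_{t+1}=\lambda_t\pi'/\bar\pi$. Since $\sum_a\pi\psi=\sum_a\pi'\psi'=0$, both $\lambda_t$ and $X_t$ are martingales under $\bar\E$. As $\bar\pi\ge\lambda_t(1-\lambda_t)(\pi+\pi')$, the conditional second moment of $\lambda_{t+1}-\lambda_t$ is
\begin{equation}\label{eq:lambda}
\lambda_t^2(1-\lambda_t)^2\sum_a\frac{(\pi'-\pi)^2}{\bar\pi}\le\lambda_t(1-\lambda_t)\chi(s_t).
\end{equation}

\emph{Step 3: the increments.} With scores evaluated at $(s_t,a_t)$,
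\[
X_{t+1}-X_t=(\lambda_{t+1}-\lambda_t)(S_t+S_t')+(2\lambda_{t+1}-1)\psi'+(1-\lambda_{t+1})(\psi'-\psi).
\]
A Euclidean martingale with $t$ increments of norm at most $G$ has fourth moment $\lesssim t^2G^4$. This applies to $S_t$ under $\E_0$ and to $S_t'$ under $\E_1$. By \eqref{eq:lambda}, Cauchy--Schwarz and \eqref{eq:change}, the first term has second moment at most
\[
\big(\bar\E[\lambda_t(1-\lambda_t)\chi(s_t)^2]\big)^{1/2}\big(\bar\E[\lambda_t(1-\lambda_t)\|S_t+S_t'\|^4]\big)^{1/2}\lesssim TG^2\bar\chi.
\]
Since $\lambda_0=1/2$, the second term has second moment at most $4G^2\sum_{j\le t}\bar\E(\lambda_{j+1}-\lambda_j)^2\le2TG^2\bar\chi$. By \eqref{eq:change}, the third has second moment at most $\frac12\E_0\|\psi'-\psi\|^2$.

We sum the orthogonal increments, average over $T$, and insert \eqref{eq:chi} and \eqref{eq:score}. With $u=\sqrt\Gamma(G^2+M_*)\varsigma^2$, this gives
\begin{align*}
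\E\|\bD\|^2&\lesssim R^2\Gamma^2\big[\Gamma^2G^2\bar\chi+\Gamma(M^2\|\bmm\|^2+MM_*\varsigma^2)\big]\\
&\lesssim L^2\|\bmm\|^2+LL_*\varsigma^2+\sigma^2u^2.
\end{align*}
Since $\sigma^2u\le LL_*\varsigma^2$, the lemma follows when $u\le1$. When $u>1$, we use $\|X_T\|^2\le\lambda_T\|S_T'\|^2+(1-\lambda_T)\|S_T\|^2$ and \eqref{eq:change} to get $\E\|\bD\|^2\le4\sigma^2\le4\sigma^2u$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $Q\le2\sigma^2/\epsilon\le\Lambda R\Gamma/\epsilon$, we have $40\Lambda R\Gamma\le K\epsilon\le41\Lambda R\Gamma$. Number the rounds $t=0,\dots,\ell K-1$, and let $x_t$ be the iterate at the start of round $t$. Let $\bar\bv_t$ and $\bar\by_t$ be the committee averages. For a round of iteration $k$, put
\[
\nabla_t=\nabla\Phi_k(x_t),\qquad\be_t=\bar\bv_t-\nabla J(x_t)=\bar\by_t-\nabla_t,\qquad w_t=\|\bar\by_t\|^2+q^2.
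\]

\emph{The law of one step.} Condition on the earlier rounds and on the trajectories of round $t$, and write $\E_t$ for this conditional expectation. The law of a dithering error does not depend on the input. Hence $z_j=\langle\bu_j,\bar\by_t\rangle+\xi_j$, where the $\xi_j$ are independent of each other and of the Gaussian vectors. They have mean zero and variance $q^2/12+q^2/12$.

Let $\Pi$ project onto $\bar\by_t^\perp$. The vectors $\Pi\bu_j$ are independent of all $(\bI-\Pi)\bu_j$ and $\xi_j$, and these determine the $z_j$. Therefore
\[
x_{t+1}-x_t=\bmm+\varsigma Z,\qquad\bmm=\frac\eta b\sum_jz_j(\bI-\Pi)\bu_j,\qquad\varsigma^2=\frac{\eta^2}{b^2}\sum_jz_j^2,
\]
where $Z\sim\cN(0,\Pi)$ is independent of $(\bmm,\varsigma)$. The projection $\bI-\Pi$ has rank at most one. Jensen's inequality and the Gaussian fourth moment give
\begin{equation}\label{eq:moments}
\E_t\bmm=\eta\bar\by_t,\qquad\E_t\|\bmm\|^2\le3\eta^2w_t,\qquad\E_t\varsigma^2\le\eta^2w_t/b.
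\end{equation}

\emph{Ascent.} By Lemma~\ref{lem:smooth}, $\|\nabla^2\Phi_k\|_\op\le\Lambda$ and $\|\nabla^2\Phi_k\|_*\le L_*+\beta G^2\le2b\Lambda$. We apply Lemma~\ref{lem:heat}(i) at $x_t+\bmm$, then smoothness, then \eqref{eq:moments}:
\begin{align}
\E_t\Phi_k(x_{t+1})-\Phi_k(x_t)&\ge\eta\langle\nabla_t,\bar\by_t\rangle-\tfrac52\Lambda\eta^2w_t\notag\\
&=\frac\eta4\big(2\|\nabla_t\|^2+\|\bar\by_t\|^2-2\|\be_t\|^2-q^2\big).\label{eq:onestep}
\end{align}

\emph{Estimation error.} Lemma~\ref{lem:diff}, applied conditionally on $(\bmm,\varsigma)$, gives
\[
\E_t\|\bD(x_{t+1},x_t)\|^2\le C_0\eta^2(3L^2+LL_*/b)w_t\le C_0w_t/25.
\]
Within a shift, the local errors $\be_{i,t}=\bv_{i,t}-\nabla J(x_t)$ are martingales whose increments are conditionally independent across agents. With $t_0$ the first round of the shift,
\begin{equation}\label{eq:error}
\E\|\be_t\|^2=\frac1{P^2}\sum_i\E\|\be_{i,t}\|^2\le q^2+\frac1{25\ell Q}\sum_{j=t_0}^{t-1}\E w_j.
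\end{equation}
A shift has $\ell Q$ rounds, so for every $k\le K$,
\begin{equation}\label{eq:errorsum}
\sum_{t<\ell k}\E\|\be_t\|^2\le\sum_{t<\ell k}\big(q^2+\tfrac14\E w_t\big).
\end{equation}

\emph{Convergence.} We have $\Phi_k(\theta^k)=J(\theta^k)$ and $\Phi_k(\theta^{k+1})\le J(\theta^{k+1})$. Summing \eqref{eq:onestep} and using \eqref{eq:errorsum},
\begin{equation}\label{eq:sum}
40\Lambda\big(\E J(\theta^{k+1})-J(\theta^1)\big)\ge\sum_{t<\ell k}\E\big[2\|\nabla_t\|^2+\tfrac12\|\bar\by_t\|^2\big]-\tfrac78\alpha k\epsilon.
\end{equation}
Dropping the sum and using $k\epsilon\le41\Lambda R\Gamma$ proves \eqref{eq:value}. For $k=K$ the left side is at most $K\epsilon$. Hence
\[
\sum_t\E\|\nabla_t\|^2\le K\epsilon,\qquad\sum_t\E\|\bar\by_t\|^2\le4K\epsilon.
\]
In the first round of iteration $k$ we have $\nabla_t=\nabla J(\theta^k)$. This proves \eqref{eq:stat}.

\emph{Trajectories.} In one shift a member draws at most $B_0+\ell QB_1=\cO(\ell^2Q^2/P+\ell Q)$ trajectories. An agent serves at most $\lceil N_0P/N\rceil\le2N_0P/N$ shifts. The product is $\cO(\ell K(\ell Q+P)/N)$.

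\emph{Bits.} Averaged over the rounds, $\E w_t$ is at most $17q^2/\alpha$. By \eqref{eq:errorsum}, the average of $\E\|\be_t\|^2$ is $\cO(q^2)$. Write
\[
\by_{i,t}=\bar\by_t+(\be_{i,t}-\be_t)-\beta(\bH_i-\bH)(x_t-\theta^k).
\]
By the equality in \eqref{eq:error}, the middle term has mean square $\cO(Pq^2)$, averaged over rounds and members. Next, $\|\bH_i\|_F\le G^2$ and \eqref{eq:moments} give $\E_t\|\beta\bH_i(x_{t+1}-x_t)\|^2\le4\Lambda^2\eta^2w_t\le w_t$, and the same holds for $\bH$. Since $x_t-\theta^k$ is a sum of fewer than $\ell$ steps, the last term has average mean square $\cO(\ell^2q^2)$.

It follows that the average of $\E|\langle\bu_j,\by_{i,t}\rangle|/(q\sqrt P)$ is $\cO(\ell)$. By \eqref{eq:length} and concavity, the $P\ell Kb$ uplink integers have average expected length $\cO(\log(2\ell))$. The input of each downlink quantizer has conditional second moment at most $w_t$. So the $\ell Kb$ downlink integers have average expected length $\cO(1)$.
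\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

Symbols that do not occur in the statement of the theorem are local to this appendix.

\paragraph{The environment.}
Let $h=\lfloor\Gamma\rfloor\ge2$. The initial state contains a \emph{context}, which stays visible forever. An action consists of two independent signs. The first has mean $m(\theta)$, a known function of $\theta$ and the context. The state records the first signs of the first $h$ steps, and we write $X$ for their sum. The reward is $0$ during these steps. Afterwards it is $R$ times a \emph{payoff} in $[0,1]$, which depends on the context and the recorded signs. Thus
\[
J(\theta)=A\cdot\E[\text{payoff}],\qquad A=R\Gamma\gamma^h\in[R\Gamma/4,R\Gamma].
\]
Members of a family differ only in the law of the context.

Call $m$ \emph{admissible} if
\[
|m|\le\tfrac12,\qquad\|\nabla m\|\le G/4,\qquad\|\nabla^2m\|_\op\le G^2/8,\qquad\|\nabla^2m\|_*\le M_*/8.
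\]
Then $\log\frac{1\pm m}2$ has gradient norm at most $G/2$. Its Hessian has operator norm at most $G^2/2$ and nuclear norm at most $M_*/2$. Two admissible signs therefore satisfy Assumption~\ref{as:policy} with nuclear bound $M_*$.

The second sign does not affect the environment. It has the admissible mean $\frac12\sin(G\theta_l/2+\vartheta)$, where $(l,\vartheta)$ is an independent part of the context, uniform on $\{1,\dots,d\}\times[0,2\pi)$. A sign with mean $m$ has Fisher matrix $\nabla m\nabla m^\top/(1-m^2)$. The second sign alone thus gives $F(\theta)\succcurlyeq\frac{G^2}{32d}\bI$.

Let $\lambda=h^{-1/2}$ and $w(m)=\cos\lambda+\mathrm im\sin\lambda$. When the signs have mean $m$,
\begin{align}
f_\varphi(m)&:=\E\sin(\lambda X+\varphi)=\operatorname{Im}\big(e^{\mathrm i\varphi}w(m)^h\big),\notag\\
f_\varphi'(m)&=h\sin\lambda\,|w(m)|^{h-1}\cos\big(\varphi+(h-1)\arg w(m)\big).\label{eq:fprime}
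\end{align}
Since $1\ge|w|^{h-1}\ge(1-\frac1{2h})^h\ge\frac12$, the factor in front of the cosine lies in $[\sqrt h/4,\sqrt h]$. Also $|f_\varphi''|\le h$.

\begin{proof}[Proof of part (a)]
We use $\ell$ disjoint blocks of $k$ coordinates. Block $j$ has hidden phases $\xi_{j1},\dots,\xi_{jk}$ and $\varphi_j$. The context is a uniform index $j$ together with the phases of that block. The payoff is $(1+\sin(\lambda X+\varphi_j))/2$, and
\[
m_j(\theta)=\frac ak\sum_{l=1}^k\sin(\omega\theta_{jl}+\xi_{jl}),\qquad\omega^2=\frac{kG^2}{8a}.
\]
This is admissible when $a\le1/2$ and $k\le M_*/G^2$. We draw the $\xi_{jl}$ independently and uniformly from $[0,2\pi)$, and distinguish two cases.
\begin{itemize}[leftmargin=*]
\item If $M_*\le\sqrt\Gamma G^2$, take $k=1$, $a=1/2$, and independent uniform $\varphi_j$.
\item Otherwise take $k=\min\{d,\lfloor M_*/G^2\rfloor\}$, $a=1/(2\sqrt h)$ and $\varphi_j=0$. Then $(h-1)|\arg w|\le ha\tan\lambda\le1$, so the cosine in \eqref{eq:fprime} is at least $1/2$.
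\end{itemize}
We have $\partial_{jl}J=\frac A{2\ell}f'_{\varphi_j}(m_j)\frac{a\omega}k\cos(\omega\theta_{jl}+\xi_{jl})$. For fixed $\theta$ and an absolute $c_1>0$, it follows that
\[
\|\nabla J(\theta)\|^2\ge\frac{c_1a\sigma^2}{\ell}\cdot\frac1{\ell k}\sum_{j,l}Y_{jl}.
\]
In the first case $Y_{jl}$ is the product of the two squared cosines. In the second it is $\frac14\cos^2(\omega\theta_{jl}+\xi_{jl})$. In both cases the $Y_{jl}\in[0,1]$ are independent with mean at least $1/8$.

Take $\ell=\min\{\lfloor d/k\rfloor,\lfloor c_1a\sigma^2/(64\epsilon)\rfloor\}$. The bound on $\epsilon$ ensures $\ell\ge1$, and in both cases $\ell k\gtrsim\min\{d,\cB\}$. By Hoeffding's inequality, every fixed $\theta$ satisfies
\[
\Pr\big(\|\nabla J(\theta)\|^2\le4\epsilon\big)\le\Pr\Big(\frac1{\ell k}\sum_{j,l}Y_{jl}\le\frac1{16}\Big)\le e^{-\ell k/128}.
\]

Suppose the expected uplink is at most $U$ bits on every member. By Markov's inequality, with probability at least $1/2$ the uplink has at most $4U$ bits and $\|\nabla J(\hat\theta)\|^2\le4\epsilon$. For fixed seeds, such transcripts lead to at most $2^{4U+1}$ outputs. A union bound gives $1/2\le2^{4U+1}e^{-\ell k/128}$, which proves (a).
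\end{proof}

For part (b) we need two lemmas. The first follows the Fisher information argument of Barnes, Han and \"Ozg\"ur \cite{bho}.

\begin{lemma}\label{lem:info}
Let the agents hold independent inputs, and let $S_i\sim\cN(0,v\bI)$ be a function of the input of agent $i$. Let $\mathcal T$ be the uplink transcript of a deterministic protocol, with expected length $U$. Then $\E\|\E[\sum_iS_i\mid\mathcal T]\|^2\le2vU$.
\end{lemma}

\begin{proof}
The inputs consistent with a prefix of $\mathcal T$ form a product set, so they remain independent given the prefix. Hence the martingale $\E[S_i\mid\text{first $t$ bits}]$ changes only when agent $i$ sends a bit. These martingales are bounded in $L^2$ and no two change at the same step, so their limits are orthogonal.

The variational formula for relative entropy, applied to linear functions, shows that a law with mean $u$ has divergence at least $\|u\|^2/(2v)$ from $\cN(0,v\bI)$. Hence $\E\|\E[S_i|\mathcal T]\|^2\le2vI(S_i;\mathcal T)$. By independence, $\sum_iI(S_i;\mathcal T)$ is at most the entropy of $\mathcal T$. This is at most $U$ because the transcripts are prefix-free.
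\end{proof}

Fix $p=10^{-4}$. The second lemma builds a known part of the environment that penalizes large parameters.

\begin{lemma}\label{lem:wall}
Let $k\ge M_*/G^2$. There are a context law, admissible means on $\R^k$ and a payoff, whose expected payoff $W(\theta)$ depends only on $\|\theta\|$, such that
\[
W(\theta)\le W(0)+p\ \text{ for all }\theta,\qquad W(\theta)\le W(0)-\tfrac17\ \text{ for }\|\theta\|\ge\varrho.
\]
Here $\varrho^2\le C_1k/(\Gamma G^2+\sqrt\Gamma M_*)$ for an absolute constant $C_1\ge1$.
\end{lemma}

\begin{proof}
The function $e^{-\|\theta\|^2/\varrho^2}$ has gradient norm at most $1/\varrho$. Its Hessian has operator norm at most $2/\varrho^2$ and nuclear norm at most $2k/\varrho^2$. Together with $k\ge M_*/G^2$, this shows that both exponential means below are admissible.

Suppose $h<64/p$. Take $m=\frac12e^{-\|\theta\|^2/\varrho^2}$ with $\varrho^2=8k/M_*$, and pay $1$ if the sign at time $0$ is positive. Then $W=\frac12+\frac14e^{-\|\theta\|^2/\varrho^2}$ has the required properties. The bound on $\varrho$ holds because $\Gamma$ is bounded and $G^2\le M_*$.

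Now suppose $h\ge64/p$. Use the payoff $\mathbf 1\{|X|\le\sqrt{h/p}\}$, and put $m_0=2/\sqrt{ph}\le1/4$. By Chebyshev's inequality, the expected payoff is at least $1-p$ when $m=0$ and at most $p$ when $|m|\ge m_0$. It therefore suffices to have $m(0)=0$, and $|m(\theta)|\ge m_0$ with probability at least $3/16$ whenever $\|\theta\|\ge\varrho$. There are two such choices.
\begin{itemize}[leftmargin=*]
\item Take $m=2m_0(1-e^{-\|\theta\|^2/\varrho^2})$ with $\varrho^2=32m_0k/M_*$.
\item Take a context $\zeta$ uniform on the unit sphere, the admissible mean $m=\frac12\tanh(G\langle\zeta,\theta\rangle/2)$, and $\varrho=16m_0\sqrt k/G$. The Paley--Zygmund inequality gives $|\langle\zeta,\theta\rangle|\ge\|\theta\|/(2\sqrt k)$ with probability at least $3/16$. For $\|\theta\|\ge\varrho$, this event implies $|m|\ge\frac12\tanh(4m_0)\ge m_0$.
\end{itemize}
The choice with the smaller $\varrho$ satisfies the stated bound.
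\end{proof}

\begin{proof}[Proof of part (b)]
Let $\alpha=p$ and $\kappa=1/(32\sqrt{C_1})$. We choose a large absolute constant $C_2$, then a small $c_2$, and finally a small $c$. Put
\[
k=\lfloor c_2\cB\rfloor,\qquad\delta=C_2\sqrt\epsilon/\sigma,\qquad\nu=\kappa G/\sqrt k.
\]
For small $c$ we have $\max\{3,M_*/G^2\}\le k\le d$, $\delta\le1/3$ and $\sigma e^{-k}\le\sqrt\epsilon$. Only the first $k$ coordinates will affect $J$, and we identify $\theta$ with them.

\emph{The family.} The hidden parameter is $z\in[-1,1]^k$. Put $x=2\cdot\mathbf 1+z$ and $\bar x=x/\|x\|$, so that $\sqrt k\le\|x\|\le3\sqrt k$. With probability $1-p$, the context is that of Lemma~\ref{lem:wall}. With probability $p$, it is a vector $\xi\sim\cN(\delta x,\bI)$, the payoff is $(1+\sin\lambda X)/2$, and
\[
m(\theta)=\tfrac12\sin(\nu\langle\xi,\theta\rangle)\,\mathbf 1\{\|\xi\|\le4\sqrt k\}.
\]
This mean is admissible because $\kappa\le1/8$.

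\emph{The output lies in a ball.} By Lemma~\ref{lem:wall}, $(J(\theta)-J(0))/A\le2p-\frac17\mathbf 1\{\|\theta\|\ge\varrho\}$. With \eqref{eq:value} and $A\ge R\Gamma/4$, this gives
\begin{equation}\label{eq:ball}
\Pr(\|\hat\theta\|\ge\varrho)\le42p.
\end{equation}

\emph{The output is nearly parallel to $x$.} Let $g(t)=f_0(\frac12\sin t)$. By \eqref{eq:fprime}, $g'(0)\ge\sqrt h/8$, $|g'|\le\sqrt h/2$ and $|g''|\le h$. We have $\E\|\xi\|^2\le2k$ and $\Pr(\|\xi\|>4\sqrt k)\le e^{-2k}$. By Cauchy--Schwarz, removing the indicator from $m$ changes $\nabla J$ by at most $\sigma e^{-k}\le\sqrt\epsilon$. Gaussian integration by parts and the radial symmetry of $W$ now give
\begin{equation}\label{eq:grad}
\nabla J(\theta)=\frac{pA\nu\delta}{2}\,\E\big[g'(\nu\langle\xi,\theta\rangle)\big]\,x+(\text{a multiple of }\theta)+e,\qquad\|e\|\le\sqrt\epsilon.
\end{equation}
Lemma~\ref{lem:wall} implies both $\varrho^2\le C_1k/(\Gamma G^2)$ and $\varrho^2\le2C_1c_2R^2\Gamma^2/\epsilon$. For $\|\theta\|\le\varrho$ and small $c_2$, we get
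\[
\sqrt h\,\E|\nu\langle\xi,\theta\rangle|\le\sqrt h\,\nu\varrho(1+3\delta\sqrt k)\le\kappa\sqrt{C_1}+3\kappa C_2\sqrt{2C_1c_2}\le\tfrac1{16}.
\]
The expectation in \eqref{eq:grad} is then at least $\sqrt h/16$.

Let $y$ be a unit vector whose span contains $\hat\theta$, with the sign chosen so that $\langle y,\mathbf 1\rangle\ge0$. The server can compute $y$. Let $s$ be the distance from $\bar x$ to the span of $y$. We project \eqref{eq:grad} onto $y^\perp$. On the event $\|\hat\theta\|\le\varrho$, for an absolute $c_3>0$,
\[
\|\nabla J(\hat\theta)\|\ge(c_3p\kappa C_2s-1)\sqrt\epsilon.
\]
Since $\E\|\nabla J(\hat\theta)\|\le\sqrt\epsilon$, a large $C_2$ gives $\E[s\,\mathbf 1\{\|\hat\theta\|\le\varrho\}]\le p$.

We claim that $\|y-\bar x\|\le9s$. If $\langle y,\bar x\rangle\ge0$, then $\|y-\bar x\|\le\sqrt2s$. Otherwise $\sqrt2s\ge\|y+\bar x\|\ge\langle\bar x,\mathbf 1\rangle/\sqrt k\ge1/3$, and so $9s\ge2$. Together with \eqref{eq:ball}, the claim gives $\E\|y-\bar x\|\le93p\le1/36$ for every $z$.

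\emph{This costs bits.} Draw $z$ uniformly from the cube. For smooth $V$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E[z_jV(z)]=\tfrac12\E[(1-z_j^2)\,\partial_jV(z)].
\end{equation}
Applying this to $V=\bar x_j$ and using $k\ge3$,
\[
\E\langle\bar x,z\rangle=\E\sum_j\frac{(1-z_j^2)(1-\bar x_j^2)}{2\|x\|}\ge\frac{2k/3-1}{6\sqrt k}\ge\frac{\sqrt k}{18}.
\]
Since $\|z\|\le\sqrt k$, we obtain $\E\langle y,z\rangle\ge\sqrt k/36$.

Give agent $i$ independent vectors $\xi_{i1},\dots,\xi_{in}\sim\cN(\delta x,\bI)$ in advance. It can simulate all its trajectories from these and from randomness independent of $z$, which we include in the seeds. The score of its vectors with respect to $z$ is
\[
S_i=\delta\sum_{l=1}^n(\xi_{il}-\delta x)\sim\cN(0,n\delta^2\bI).
\]
With $S=\sum_iS_i$, the derivative $\partial_j\E[y_j|z]$ is the conditional mean of $y_j$ times the $j$-th coordinate of $S$. Also, $y$ is a function of the transcript $\mathcal T$ and the seeds. Suppose the expected uplink is at most $U$ on every member. We apply \eqref{eq:ibp} to $V=\E[y_j|z]$, and then Lemma~\ref{lem:info} for fixed $z$ and fixed seeds:
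\[
\frac{\sqrt k}{36}\le\E\langle y,z\rangle\le\frac12\,\E\big\|\E[S\mid\mathcal T,z,\text{seeds}]\big\|\le\frac12\sqrt{2n\delta^2U}.
\]
Thus $U\ge k/(648n\delta^2)\gtrsim\cB\sigma^2/(n\epsilon)$.
\end{proof}

\end{document}
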